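# Approximations of Schatten Norms by Homogeneous Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integer $p$, the Schatten norm of a symmetric positive semidefinite (SPSD) matrix $A$ is a root of the homogeneous polynomial $\mathbf{tr}\,A^p$. We determine how well such roots can approximate $\|A\|_p$ for non-integer $p$. For $n\times n$ matrices of condition number $\kappa$ and degree $d\le n$, the best approximation factor is of order $\min\{n/d,\kappa^p\}^{\theta}$, where $\theta=\{p\}(1-\{p\})/p^2$ and $\{p\}$ is the fractional part. For a factor $1+\epsilon$ with $\epsilon\ge1/n$, the least degree is $\Theta(n)$ if $p>1$, with constants independent of $\epsilon$. If $p<1$, it is $n\,\epsilon^{-\min\{1,2-2p\}+o(1)}$. The results extend to general matrices and to $\ell_q$ norms, where they improve Barvinok's bound for every $q>1$.

## 1 Introduction

Schatten norms are basic spectral statistics in numerical linear algebra. Fast methods avoid computing the spectrum by replacing the norm with a polynomial in the matrix [5, 8]. For a matrix with singular values $\sigma_i(A)$, the Schatten $p$-norm (a quasi-norm if $p<1$) is
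$$\|A\|_p=\Big(\sum_i\sigma_i(A)^p\Big)^{1/p}.$$

Braverman [5] estimates $\|A\|_p^p$ for SPSD $A$ in two steps. The first finds a scale $\alpha\approx\|A\|_\infty$. The second estimates the trace of a Taylor polynomial of $x^p$ at $A/\alpha$ and multiplies by $\alpha^p$. For fixed $p$ the degree is $O((n/\epsilon)^{1/p})$, or $O(\kappa\log(\kappa/\epsilon))$ if the condition number is at most $\kappa$.

When $p$ is an integer, the Taylor series terminates and $\alpha$ cancels. What remains is a single homogeneous polynomial that works at every scale. We ask what degree is needed to dispense with $\alpha$ for the other values of $p$.

### 1.1 Our Results and Related Work

A *form* is a real homogeneous polynomial of positive degree. A form $P$ of degree $m$ in the entries of $A$ has *distortion* at most $D$ on a set of matrices if, after multiplying $P$ by a positive constant,
$$\|A\|_p^m\le P(A)\le D^m\|A\|_p^m\qquad\text{on that set.}$$
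Let $D_p(n,d,\kappa)$ be the infimal distortion of forms of degree at most $d$ on $n\times n$ SPSD matrices with $\lambda_1(A)\le\kappa\lambda_n(A)$. The value $\kappa=\infty$ means all SPSD matrices. Let $d_p(n,\epsilon)$ be the least degree that gives distortion at most $1+\epsilon$ on all SPSD matrices.

Theorem 3.1 determines $D_p(n,d,\kappa)$ up to a constant factor. One consequence is that, once $\kappa$ exceeds a constant, even distortion $2$ requires degree $\Omega(n)$. So the dimension-free degree in [5] cannot be had without rescaling.

Table 1 gives our results on $d_p(n,\epsilon)$. For $p>1$ there is a threshold. Below degree $cn$ the distortion is a power of $n/d$. Above degree $Cn$ the form itself, before taking any root, is within a constant factor of $\|A\|_p^d$. For $p<1$ accuracy has a polynomial price.

| $p$ (SPSD) | $q=2p$ (general matrices, $\ell_q^n$) | Degree | Citation |
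|---|---|---|---|
| $\ge 1/2$ | $\ge1$ | $O(\frac n\epsilon\log\frac1\epsilon)$ | [2] with Lemma 2.1 |
| $>1$ | $>2$ | $\Theta(n)$ | Theorem 3.1, Corollary 4.2 |
| $(1/2,1)$ | $(1,2)$ | $n\,\epsilon^{-(2-q)+o(1)}$ | Corollary 4.2, Theorem 5.1 |
| $\le1/2$ | $\le1$ | $n\,\epsilon^{-1+o(1)}$ | Remark 3.2, Theorem 5.1 |

**Table 1: Degree needed for distortion $1+\epsilon$, for fixed non-integer $p$.** The bounds are uniform in $n\ge1/\epsilon$, and $o(1)$ refers to $\epsilon\to0$. The nuclear norm of a general matrix is the case $q=1$.

Barvinok [2] showed that every norm on $\mathbb R^n$ is approximated within $\binom{n+k-1}{k}^{1/2k}$ by a root of a form of degree $2k$. Barvinok and Veomett [3] asked whether this is optimal in general, and Ahmadi, de Klerk and Hall [1] studied convex forms. Kurzweil [9] proved that $\ell_q$ has no separating polynomial unless $q$ is an even integer, which is the qualitative reason for the dependence on $n$.

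The closest work is by Li [11], which treats $\ell_1^n$ and proves a lower bound for $\ell_q^n$ with $q<2$. For $\kappa=\infty$, those parts of Theorem 3.1 should be credited to it. Its Appendix A.3 leaves open a matching construction for $1<q<2$, and the correct power of $n$ for $q>2$. For $2j<q<2j+2$ and $d\le n$, Theorem 3.1 gives distortion of order
$$(n/d)^{(q-2j)(2j+2-q)/(2q^2)}.$$
This settles the first question. It also settles the second in every degree divisible by $2j(j+1)$. For $j=1$ the exponent is the one known for linear embeddings of $\ell_q^n$ into $L_4$ [6]; our lower bound applies to all forms. I know of no earlier bounds that involve $\kappa$, or that identify the dependence on $\epsilon$.

Several tools are borrowed. Claim 6.2 is a Bernstein–Walsh inequality, and Claim 6.3 is based on Hermite's interpolation formula. The truncation in Section 4 is in the spirit of multilevel trace estimation [7]. Moment-matched measures, used in Section 5, are standard in functional estimation [10]. All results concern degree; we make no claim about running time or convexity.

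### 1.2 Roadmap

Section 2 passes from matrices to vectors. Section 3 finds the distortion with and without $\kappa$. Section 4 constructs forms of high accuracy, and Section 5 proves the matching lower bound for $p<1$. Section 6 contains the technical claims.

### 1.3 Notations

Throughout, $p>0$ is a fixed non-integer, and
$$j=\lfloor p\rfloor,\qquad \theta=\frac{(p-j)(j+1-p)}{p^2},\qquad S_k(x)=\sum_i x_i^k .$$
Positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. They depend only on $p$, on $\gamma$ where it appears, and on $\beta$ in Section 5. Powers of complex numbers use the principal branch, and every sector includes the origin.

By Newton's identities, a symmetric form of degree at most $d$ is a polynomial in $S_1,\dots,S_d$. We also use the following classical result.

**Theorem 1.1** (Boas [4], Theorem 4.1.1). *Let $0<\gamma<1$ and $K(z)=\prod_{k\ge1}(1-z/k^{1/\gamma})$. For each fixed $\varphi\in(0,\pi]$, as $r\to\infty$,*
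$$\log|K(re^{i\varphi})|=\Big(\frac{\pi\cos(\gamma(\pi-\varphi))}{\sin\pi\gamma}+o(1)\Big)r^\gamma .$$

## 2 Reduction to Symmetric Forms

**Lemma 2.1.** *(a) In each degree $m$, the best distortion on SPSD matrices with condition number at most $\kappa$ equals the best distortion of symmetric forms for $\|x\|_p$ on vectors $x\ge0$ with $\max x_i\le\kappa\min x_i$.*

*(b) Let $D$ be this value for $\kappa=\infty$. The best distortion in degree $2m$ is $\sqrt D$, both for the Schatten $2p$-norm on all $n\times n$ matrices and for the $\ell_{2p}$ norm on $\mathbb R^n$.*

*Proof.* (a) Restrict a form to diagonal matrices and average it over permutations. This preserves both inequalities in the definition of distortion. Conversely, write a symmetric form in terms of $S_k$ and substitute $\mathbf{tr}\,A^k$.

(b) Restrict to diagonal matrices $\mathrm{diag}(y)$ and average over permutations and signs. The result is a symmetric form of degree $m$ in $x_i=y_i^2$, and $\|y\|_{2p}^{2m}=\|x\|_p^m$. Conversely, a form $P$ for SPSD matrices gives the form $P(B^TB)$ for general $B$. ∎

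Forms of odd degree cannot be positive on all nonzero matrices, so (b) covers every case. From now on we work with symmetric forms on $\mathbb R_+^n$.

## 3 Distortion with and without $\kappa$

> **Construction 1.** Let $m$ be the largest multiple of $\max\{1,j(j+1)\}$ that is at most $d$. Put $r=m/(j+1)$ and $s=(j+1)/p>1$. Summing over multi-indices, define
> $$G(x)=\sum_{|\alpha|=r}\Big(\frac{r!}{\alpha_1!\cdots\alpha_n!}\Big)^{s}x^{(j+1)\alpha}.$$
> If $j=0$ or $d\ge n$, return $G$. Otherwise return $G+n^{m/p-m/j}S_j^{m/j}$.

**Theorem 3.1.** *Let $1\le\kappa\le\infty$ and $R=\max\{1,\min\{n/d,\kappa^p\}\}$. For every $d\ge\max\{1,j(j+1)\}$,*
$$cR^\theta\le D_p(n,d,\kappa)\le CR^\theta .$$
*The lower bound holds for every $d\ge1$.*

*Proof.* We prove the two upper bounds and then the lower bound.

#### The upper bound without $\kappa$

Normalize $\|x\|_p=1$ and put $y_i=x_i^p$. Let $\pi$ be the multinomial distribution with $r$ trials and probabilities $y_i$. Then $G(x)=\sum_\alpha\pi(\alpha)^s\le1$.

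Let $T$ be a set of $k$ coordinates and $y(T)=\sum_{i\in T}y_i$. There are $\binom{k+r-1}{r}$ multi-indices supported in $T$, and their total probability is $y(T)^r$. By convexity,
$$G(x)\ge y(T)^{rs}\binom{k+r-1}{r}^{1-s}.\tag{1}$$
Put $a=\frac1p-\frac1{j+1}$. Since $\binom{k+r-1}{r}\le(e(1+k/r))^r$ and $r\ge cd$,
$$G(x)^{1/m}\ge c\,y(T)^{1/p}(1+k/d)^{-a}.\tag{2}$$
If $j=0$ then $a=\theta$. So when $j=0$ or $d\ge n$, taking $k=n$ gives distortion at most $C\max\{1,n/d\}^\theta$.

Now let $j\ge1$ and $d<n$. Put $b=\frac1j-\frac1p$, so that $ab/(a+b)=\theta$. The returned form is $G+(n^{-b}\|x\|_j)^m$, which is at most $2$ by Hölder's inequality. Let $T$ consist of the $k=\lceil d(n/d)^{b/(a+b)}\rceil$ largest coordinates.

If $y(T)\ge1/2$, then (2) gives $G^{1/m}\ge c(n/d)^{-\theta}$. Otherwise the coordinates outside $T$ have $y_i\le1/k$ and total mass at least $1/2$. Then $S_j=\sum y_i^{j/p}\ge k^{1-j/p}/2$, and
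$$n^{-b}\|x\|_j\ge c(k/n)^b\ge c(n/d)^{-\theta}.$$
In both cases the distortion is at most $C(n/d)^\theta$.

#### The upper bound with $\kappa$

Normalize $S_p(x)=n$. Then $\min x_i\le1$, so $\max x_i\le\kappa$. If $j=0$, then $1\le S_1/n\le\kappa^{1-p}=\kappa^{p\theta}$, and the form $S_1$ suffices.

If $j\ge1$, put $U=S_j/n$ and $V=\kappa^{p-j-1}S_{j+1}/n$. Both are at most $1$. With $H=\max\{U^{1/j},V^{1/(j+1)}\}$, Hölder's inequality gives
$$1=S_p/n\le U^{j+1-p}(\kappa^{j+1-p}V)^{p-j}\le H^p\kappa^{p^2\theta}.$$
So $H\ge\kappa^{-p\theta}$, and the form $U^{j+1}+V^j$ of degree $j(j+1)$ has distortion at most $2\kappa^{p\theta}$.

#### The lower bound

Distortion is always at least $1$, so we may assume $R\ge\max\{4,2^p\}$. Let $P$ be a symmetric form of degree $m\le d$ and distortion $D$. We find a box of vectors of small norm and a vector $x^*$ of large norm. We then show that $P$ cannot tell $x^*$ from a complex point near the box.

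Put $\rho=R^{-1/p}$ and $h=\lceil n/R\rceil$. Then $1/\kappa\le\rho\le1/2$ and $d\le h\le2n/R\le n/2$. Every point of
$$\Omega=[1/2,1]^h\times[\rho,2\rho]^{n-h}$$
satisfies the constraint on $\kappa$ and has $\|x\|_p^p\le(2+2^p)n/R$.

Put $\mu=\rho^{p-j}\in[\rho,1]$ and $N=\lceil(n/R)\mu^{-j-1}\rceil$. The number being rounded equals $n\rho^{j(j+1-p)}$ and lies in $[1,n]$. Let $x^*$ have $N$ entries $\mu$ and $n-N$ entries $\rho$. It also satisfies the constraint on $\kappa$, and
$$\|x^*\|_p^p\ge(n/R)\mu^{p-j-1}=(n/R)R^{p\theta}.\tag{3}$$

For $k\ge1$, write $S_k(x^*)=\sigma_k+\tau_k$, where
$$\sigma_k=N\mu^k\,\mathbf 1[k>j],\qquad\tau_k=N\mu^k\,\mathbf 1[k\le j]+(n-N)\rho^k .$$
We have $\sigma_k\le N\mu^{j+1}\le2h\le h2^k$. For $k\le j$ we have $N\mu^k\le2n\rho^j\mu^{k-j}\le2n\rho^k$. Hence $\tau_k\le3n\rho^k\le(n-h)(6\rho)^k$ for all $k$.

Apply Claim 6.1 to $(\sigma_k)$ with $h$ points and to $(\tau_k)$ with $n-h$ points. This gives $z\in\mathbb C^n$ with $S_k(z)=S_k(x^*)$ for all $k\le d$, where $|z_i|\le16$ for $i\le h$ and $|z_i|\le48\rho$ for $i>h$. In particular $P(z)=P(x^*)$.

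Each $z_i$ lies within $100$ half-widths of the center of the $i$-th side of $\Omega$. By Claim 6.2,
$$\|x^*\|_p^m\le P(x^*)\le201^m\max_\Omega|P|\le(201D)^m\big((2+2^p)n/R\big)^{m/p}.$$
Together with (3), this gives $D\ge cR^\theta$. ∎

**Remark 3.2.** For $p<1$, apply (1) with $k=n$ and use $\binom{n+d-1}{d}\le(e(1+d/n))^n$. The logarithm of the distortion of $G$ is then at most $\theta\frac nd\log(e(1+d/n))$. Hence $d_p(n,\epsilon)=O(\frac n\epsilon\log\frac1\epsilon)$ for $\epsilon\le1/2$.

**Remark 3.3.** One division removes the dependence on $n$ when $\kappa$ is finite. For $\alpha=\kappa\,\mathbf{tr}A/n$, the spectrum of $A/\alpha$ lies in $[\kappa^{-2},1]$. The Taylor expansion of [5] therefore gives
$$Q(A)/(\mathbf{tr}A)^{m-p}=(1\pm\epsilon)\,\mathbf{tr}A^p,$$
where $Q$ is a form whose degree $m$ depends only on $p,\kappa,\epsilon$. By Theorem 3.1, without this division no form of degree at most $n/\kappa^p$ beats a combination of two traces by more than a constant factor.

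## 4 Forms of High Accuracy

Let $p>1/2$. Fix $\gamma$ with
$$1/2<\gamma<\min\{1,p\},\qquad1/\gamma>2-1/p,\tag{4}$$
and put $u=\gamma/p<1$. Every $\gamma$ slightly larger than $1/2$ satisfies (4).

We would like to take a Taylor coefficient of $\prod_ie^{x_i^p}$, but this function is not analytic at the origin. Claim 6.3 provides entire substitutes $F_0,F_1,\dots$ for $e^{z^p}$, real on the real axis, and an angle $\varphi_0\in(0,\pi/(2p))$. With $\psi_0=F_0$ and $\psi_l=F_l-F_{l-1}$, they satisfy
$$|F_l(z)-e^{z^p}|\le C2^{-l}\qquad(|\arg z|\le\varphi_0),\tag{5}$$
$$|\psi_l(z)|\le C2^{-l}\exp(C2^{lu}|z|^\gamma)\qquad(z\in\mathbb C,\ l\ge1),\tag{6}$$
$$|\psi_0(z)|\le C\exp\big(\cos(p\varphi_0)|z|^p+C|z|^\gamma\big)\qquad(|\arg z|\ge\varphi_0).\tag{7}$$
The finer corrections $\psi_l$ grow faster outside the sector. We therefore let only a few coordinates use each of them.

> **Construction 2.** The parameters are $n$, $d$, $L$ and a constant $M\ge1$. Call $a\in\{0,\dots,L\}^n$ *admissible* if $\#\{i:a_i=l\}\le Mn2^{-l}$ for every $l$. Put
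> $$E(z)=\sum_{a\text{ admissible}}\ \prod_{i=1}^n\psi_{a_i}(z_i).$$
> Return the homogeneous part $P$ of degree $d$ in the Taylor expansion of $E$ at $0$.

**Theorem 4.1.** *There are positive constants $M,L_0,\xi_0$ with the following property. If $L\ge L_0$, $n\ge2^L$ and*
$$\xi:=(n/d)^{1-u}\sum_{l=0}^L2^{l(2u-1)}\le\xi_0,$$
*then $P$ is a symmetric form with distortion at most $\exp(Cn2^{-L}/d)$.*

*Proof.* The function $E$ is entire and symmetric, with real Taylor coefficients. Fix $x\ge0$ with $S_p(x)=d/p$, and put $w=n2^{-L}\ge1$. We take $\xi_0\le1$, so that $w\le n\le\xi d$ and $d\ge1/\xi$. We estimate $E(tx)$ for complex $t$ and then apply Cauchy's formula.

#### Estimate inside the sector

Let $|\arg t|\le\varphi_0$ and $z=tx$. Then $|e^{z_i^p}|\ge1$, so (5) also bounds relative errors. For $L_0$ large,
$$W(t):=\prod_iF_L(tx_i)=\exp\big(t^pd/p+g(t)\big),\qquad|g(t)|\le Cw,\tag{8}$$
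where $g$ is analytic in the open sector and real for $t>0$.

The difference $W(t)-E(z)$ is the sum over inadmissible $a$. Group these by the largest $l$ whose constraint fails; necessarily $l\ge1$. Membership in group $l$ depends only on the labels that are at least $l$ and on their positions. Summing over the smaller labels therefore replaces the corresponding factors by $F_{l-1}(z_i)$.

After this summation, take absolute values and bound the indicator of the group by $\exp(\#\{i:a_i=l\}-Mn2^{-l})$. By (5), group $l$ contributes at most
$$e^{-Mn2^{-l}}\prod_i\Big(|F_{l-1}(z_i)|+e|\psi_l(z_i)|+\sum_{k=l+1}^L|\psi_k(z_i)|\Big)\le\big|e^{t^pd/p}\big|\,e^{(C-M)n2^{-l}},$$
where $C$ does not depend on $M$.

Now sum over $l\le L$, using $n2^{-l}=2^{L-l}w$, and divide by (8). For large $M$ the relative error is at most $2e^{(C-M)w}$. Fix $M$ so that
$$|E(tx)-W(t)|\le|W(t)|/10\qquad(|\arg t|\le\varphi_0).\tag{9}$$

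#### Estimate outside the sector

Let $|\arg t|\ge\varphi_0$ and $|t|\le2$. For admissible $a$, Hölder's inequality gives
$$\sum_{l=0}^L2^{lu}\sum_{i:a_i=l}x_i^\gamma\le\sum_{l=0}^L2^{lu}(Mn2^{-l})^{1-u}(d/p)^u\le C\xi d .$$
Also $\sum_a\prod_iC2^{-a_i}\le(2C)^n\le e^{C\xi d}$. So (6) and (7) yield
$$|E(tx)|\le\exp\big(\cos(p\varphi_0)|t|^pd/p+C\xi d\big).\tag{10}$$

#### Extracting the form

Put $\Phi(s)=(d/p)e^{ps}-ds+g(e^s)$. By (8) and Cauchy's estimates, the first three derivatives of $g(e^s)$ are $O(w)$ for $|s|\le\varphi_0/2$. In particular, $\Phi'(s)=d(e^{ps}-1)+O(w)$.

For small $\xi_0$, the function $\Phi'$ thus has a real zero $s_0=O(w/d)$, and
$$\Phi(s_0)=d/p+O(w),\qquad\Phi''(s_0)=pd(1+O(\xi)).$$
Cauchy's formula on the circle of radius $e^{s_0}$ reads
$$P(x)=\frac1{2\pi}\int_{-\pi}^{\pi}E(e^{s_0+i\varphi}x)\,e^{-d(s_0+i\varphi)}\,d\varphi .$$

Choose a small constant $\varphi_*\le\varphi_0/4$. For $|\varphi|\le\varphi_*$,
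$$\Phi(s_0+i\varphi)-\Phi(s_0)=-\Phi''(s_0)\varphi^2/2+O(d|\varphi|^3),$$
and the real part is at most $-pd\varphi^2/4$. Put $J=e^{\Phi(s_0)}(2\pi pd)^{-1/2}$. With $W$ in place of $E$, this arc contributes $J(1+O(\xi+d^{-1/2}))$. By (9), replacing $W$ by $E$ changes the contribution by at most $\sqrt2J/10$.

For $|\varphi|\ge\varphi_*$, (8), (9) and (10) bound the integrand by $2\exp(\cos(p\varphi_*)d/p+C\xi d)$. For small $\xi_0$ this is at most $e^{\Phi(s_0)-cd}$.

Since $P(x)$ is real and $d\ge1/\xi_0$, we conclude that $J/2\le P(x)\le2J$ when $\xi_0$ is small enough. Therefore
$$P(x)=e^{d/p}(2\pi pd)^{-1/2}e^{O(w)}$$
uniformly over all $x\ge0$ with $S_p(x)=d/p$. Homogeneity gives the theorem. ∎

**Corollary 4.2.** *(a) If $p>1$, then for every $d\ge Cn$ there is a form of degree $d$ with $\|A\|_p^d\le P(A)\le C\|A\|_p^d$ for all SPSD $A$. Consequently, for $0<\epsilon\le1$,*
$$cn\le d_p(n,\epsilon)\le C(n+1/\epsilon).$$

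*(b) If $1/2<p<1$, then $d_p(n,\epsilon)\le n\epsilon^{-(2-2p)-o(1)}$ as $\epsilon\to0$, uniformly in $n\ge1/\epsilon$.*

*Proof.* (a) Choose $\gamma<p/2$. Then $u<1/2$ and the sum defining $\xi$ is bounded, so $d\ge Cn$ implies $\xi\le\xi_0$. By padding with zeros we may assume $n\ge2^{L_0}$. Take $L=\lfloor\log_2n\rfloor$, so that $n2^{-L}<2$. The lower bound follows from Theorem 3.1.

(b) Here $1/2<u<1$, and the sum is $O(2^{L(2u-1)})$. For a large constant $C'$, take
$$L=\Big\lceil\frac{1-u}{u}\log_2\frac1\epsilon\Big\rceil,\qquad d=\big\lceil C'n2^{L(2u-1)/(1-u)}\big\rceil=O(n\epsilon^{-(2-1/u)}).$$
For small $\epsilon$ we have $L\ge L_0$, $2^L\le1/\epsilon\le n$ and $\xi\le\xi_0$. The logarithm of the distortion is at most $(C/C')2^{-Lu/(1-u)}\le\epsilon/2$. Finally, $1/u\to2p$ as $\gamma\to1/2$. ∎

## 5 Lower Bound for High Accuracy

**Theorem 5.1.** *Let $0<p<1$ and $0<\beta<\min\{1,2-2p\}$. There is $\epsilon_0>0$ such that $d_p(n,\epsilon)>(n-1)\epsilon^{-\beta}$ for all $n\ge2$ and $\epsilon<\epsilon_0$.*

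*Proof.* Put $N=n-1$, and suppose that a symmetric form $P$ of degree $m\le N\epsilon^{-\beta}$ has distortion at most $1+\epsilon$. Replacing $P$ by a power, we may assume $m\ge N\epsilon^{-\beta}/2$. The symmetric polynomial $Q(y)=P(1,y)$ satisfies
$$(1+S_p(y))^{m/p}\le Q(y)\le e^{\epsilon m}(1+S_p(y))^{m/p}\qquad(y\in\mathbb R_+^N).\tag{11}$$
Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $N$.

Since $\max\{1,2p\}<2-\beta$, we can fix $u$ with $\max\{1,2p\}<1/u<2-\beta$. Then fix $\eta\in(0,\beta)$ such that
$$\chi:=1-\beta-(1+\eta)(1/u-1)>0,$$
and fix an integer $k\ge p/\chi$.

The functions $1,y,\dots,y^k,y^p$ are linearly independent on $[0,1]$. So some finitely supported signed measure annihilates all of them except $y^p$. Its normalized negative and positive parts are probability measures that agree on polynomials of degree at most $k$. Label them so that their $p$-th moments satisfy $b_0<b_1$.

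Put $M=2p/(b_1-b_0)$ and define $\rho$ by $N\rho^p=M\epsilon$. Let $\mu_0,\mu_1$ be the two measures dilated to $[0,\rho]$, and let $\nu=\mu_1-\mu_0$. Note that $m\rho^p\le M\epsilon^{1-\beta}=o(1)$.

We bound $I=\int Q\,d\mu_1^{\otimes N}$ in two ways. By (11) and Jensen's inequality,
$$I\ge(1+M\epsilon b_1)^{m/p}=\exp\big(\epsilon m(Mb_1/p-o(1))\big).\tag{12}$$
On the other hand, symmetry gives
$$I=\sum_{s=0}^N\binom Ns\Delta_s,\qquad\Delta_s=\int Q\,d\nu^{\otimes s}\,d\mu_0^{\otimes(N-s)}.$$

For fixed $y'\in[0,\rho]^{N-s}$, put $f(z)=Q(z,y')\exp(-\epsilon m-mS_p(y')/p)$. By (11), $|f(z)|\le(1+S_p(z))^{m/p}$ on $\mathbb R_+^s$. Moreover,
$$|\Delta_s|\le Z\sup_{y'}\Big|\int f\,d\nu^{\otimes s}\Big|,$$
where
$$Z=e^{\epsilon m}\Big(\int e^{my^p/p}\,d\mu_0\Big)^N=\exp\big(\epsilon m(1+Mb_0/p+o(1))\big).$$
We split the sum at $s_0=\epsilon^{1+\eta}m$, which need not be an integer. The ratio $\vartheta=s_0/N$ lies between $\epsilon^{1-\beta+\eta}/2$ and $\epsilon^{1-\beta+\eta}$.

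#### Bounding $\Delta_s$ for $s\le s_0$

The measure $\nu$ has total variation at most $2$, and $|f|\le e^{sm\rho^p/p}$ on $[0,\rho]^s$. For small $\epsilon$ this gives
$$|\Delta_s|\le Z3^s\le Z(3/\vartheta)^{s_0}\vartheta^s .$$

#### Bounding $\Delta_s$ for $s>s_0$

Define $r$ by $m(s_0r^p)^u=s_0$. Then $m(sr^p)^u\le s$, so Claim 6.4 gives $|f|\le e^{Cs}$ on the complex polydisc of radius $r$. By Cauchy's estimates, the coefficient of $z^\alpha$ in $f$ is at most $e^{Cs}r^{-|\alpha|}$ in absolute value.

Next, $mr^p=\epsilon^{(1+\eta)(1/u-1)}$, so $(\rho/r)^p\le M\epsilon^\chi$. By the choice of $k$, $(\rho/r)^{k+1}=O(\epsilon)$. The integral $\int y^a\,d\nu$ vanishes for $a\le k$ and has absolute value at most $2\rho^a$ otherwise. Thus
$$|\Delta_s|\le Z\Big(2e^C\sum_{a>k}(\rho/r)^a\Big)^s\le Z(C\epsilon)^s\le Z\vartheta^s$$
for small $\epsilon$. The last step uses $\eta<\beta$.

#### The final bound

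Summing over $s$,
$$I\le Z(3/\vartheta)^{s_0}(1+\vartheta)^N\le Z(3e/\vartheta)^{s_0}=Ze^{o(\epsilon m)}.$$
Comparison with (12) gives $2=M(b_1-b_0)/p\le1+o(1)$. This is false for small $\epsilon$. ∎

## 6 Technical Lemmas

**Claim 6.1.** *If $|s_k|\le N\rho^k$ for $1\le k\le N$, then there is $z\in\mathbb C^N$ with $|z_i|\le8\rho$ for all $i$ and $S_k(z)=s_k$ for $1\le k\le N$.*

*Proof.* By scaling, let $\rho=1$. For $|t|<1$, the function $g(t)=\exp(-\sum_{k\le N}s_kt^k/k)$ satisfies
$$(1-|t|)^N\le|g(t)|\le(1-|t|)^{-N}.$$
Cauchy's estimate at radius $1/2$ bounds its $k$-th Taylor coefficient by $2^{N+k}$. Let $g_N$ be its Taylor polynomial of degree $N$. For $|t|\le1/8$,
$$|g(t)-g_N(t)|\le2^N\sum_{k>N}4^{-k}<(7/8)^N\le|g(t)|.$$
So $g_N$ has no zero in this disc, and $g_N(t)=\prod_{i\le N}(1-z_it)$ with $|z_i|\le8$. The series $\log g_N$ and $\log g$ agree through order $N$, which gives $S_k(z)=s_k$. ∎

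**Claim 6.2.** *Let $P$ have degree at most $m$, and let $\Omega=\prod_i[c_i-w_i,c_i+w_i]$. If $z\in\mathbb C^n$ has $|z_i-c_i|\le Tw_i$ for all $i$, where $T>0$, then $|P(z)|\le(2T+1)^m\max_\Omega|P|$.*

*Proof.* Put $\zeta_0=2T+1$, so that $(\zeta_0-1/\zeta_0)/2\ge T$. Solving for real and imaginary parts, we find $a\in\mathbb C^n$ with $(\zeta_0a+\bar a/\zeta_0)/2=z-c$ and $|a_i|\le w_i$. The function
$$\zeta^{-m}P\big(c+(\zeta a+\bar a/\zeta)/2\big)$$
is analytic for $|\zeta|\ge1$, including at infinity. On $|\zeta|=1$ the argument of $P$ lies in $\Omega$. Apply the maximum principle at $\zeta_0$. ∎

**Claim 6.3.** *Under (4), there are an angle $\varphi_0\in(0,\pi/(2p))$ and entire functions $F_l$, real on the real axis, that satisfy (5), (6) and (7).*

*Proof.* By (4) we can choose angles with
$$0<\varphi_0<\pi-\frac{\pi}{2\gamma}<\frac{\pi}{2p}<\varphi_1<\varphi_2<\min\Big\{\pi,\frac{3\pi}{2p}\Big\}.$$
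Let $K$ be as in Theorem 1.1. The modulus of each factor of $K(re^{i\varphi})$ increases with $|\varphi|\in[0,\pi]$. Applying Theorem 1.1 at the angles $\varphi_0$, $\varphi_1$ and $\pi$, we obtain:

- $|K(z)|\le C$ for $|\arg z|\le\varphi_0$;
- $|K(z)|\ge ce^{c|z|^\gamma}$ for $|\arg z|\ge\varphi_1$;
- $|K(z)|\le Ce^{C|z|^\gamma}$ for all $z$.

Put $\delta=2^{-l/p}$ and $v(\zeta)=(e^{\zeta^p}-1)/K(\zeta/\delta)$. For $\varphi_1\le|\arg\zeta|\le\varphi_2$ we have $\operatorname{Re}\zeta^p\le0$, so
$$|v(\zeta)|\le C|\zeta|^pe^{-c|\zeta/\delta|^\gamma}.$$
For $\varphi\in\{\varphi_1,\varphi_2\}$, let $\Gamma_\varphi$ be the positively oriented boundary of the sector $|\arg\zeta|<\varphi$. For $z\notin\Gamma_\varphi$, define
$$I_\varphi(z)=\frac1{2\pi i}\int_{\Gamma_\varphi}\frac{v(\zeta)}{\zeta-z}\,d\zeta,$$
$$F_l(z)=1+\mathbf 1[|\arg z|<\varphi]\,(e^{z^p}-1)-K(z/\delta)I_\varphi(z).\tag{13}$$
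By Cauchy's formula, $I_{\varphi_2}-I_{\varphi_1}$ equals $v$ in the two wedges between the contours and $0$ elsewhere. So the two versions of (13) agree, and together they define an analytic function on $\mathbb C\setminus\{0\}$. It is real on the real axis by conjugation symmetry.

Given $z\ne0$, choose $\varphi\in\{\varphi_1,\varphi_2\}$ at distance at least $(\varphi_2-\varphi_1)/2$ from $|\arg z|$. Then $|\zeta-z|\ge c|\zeta|$ on $\Gamma_\varphi$, and
$$|I_\varphi(z)|\le C\int_0^\infty r^{p-1}e^{-c(r/\delta)^\gamma}\,dr\le C\delta^p=C2^{-l}.$$
Hence $F_l$ is bounded near $0$ and extends to an entire function.

The bound on $K$ in the sector $|\arg z|\le\varphi_0$ now gives (5). The choice of $\varphi$ does not depend on $l$, so the first two terms of (13) cancel in $F_l-F_{l-1}$. Since $\delta^{-\gamma}=2^{lu}$, this gives (6). Finally, $\operatorname{Re}z^p\le\cos(p\varphi_0)|z|^p$ for $\varphi_0\le|\arg z|\le\varphi_2$, which gives (7). ∎

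**Claim 6.4.** *Let $0<u\le1$ and $2pu<1$. Suppose a polynomial $f$ satisfies $|f(y)|\le(1+S_p(y))^{m/p}$ on $\mathbb R_+^s$. Then every $z\in\mathbb C^s$ with $\max_k|z_k|\le r$ satisfies*
$$|f(z)|\le\exp\big(Cm(sr^p)^u\big),$$
*where $C$ depends only on $p$ and $u$.*

*Proof.* Write $z_k=(a_k+ib_k)^2$ with $a_k,b_k$ real, and put
$$g(\lambda)=f\big((a_1+\lambda b_1)^2,\dots,(a_s+\lambda b_s)^2\big).$$
For real $\lambda$ we have $(a_k+\lambda b_k)^2\le r(1+\lambda^2)$. Using $\log(1+t)\le t^u/u$,
$$\log|g(\lambda)|\le\frac m{pu}(sr^p)^u(1+\lambda^2)^{pu}.$$
Every nonzero polynomial satisfies Poisson's inequality
$$\log|g(i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|g(\lambda)|}{1+\lambda^2}\,d\lambda,$$
as one checks on linear factors. The integral of $(1+\lambda^2)^{pu-1}$ converges because $2pu<1$. Since $g(i)=f(z)$, the bound follows. ∎
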